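# Proximal splitting with a nonconvex constraint: a sharp threshold for gradient errors

Claude

*Autonomous unpublished manuscript*

## Abstract

Inexact proximal splitting reduces the proximal residual of $f+g$ to the order of the gradient error, and it never evaluates $f$. Sra analyzed the method for convex $g$ and asked for an extension to nonconvex $g$. We find the error level at which the high-accuracy version of this task becomes NP-hard. The dimension is fixed and the tolerance $\varepsilon$ is written in binary. The function $f$ has $p\ge2$ bounded derivatives and is given only by a polynomial-time gradient subroutine with error at most $c\varepsilon^\kappa$, where $c$ is a small constant.

For $1\le\kappa<(p-1)/(p-2)$, reaching residual $\varepsilon$ is NP-hard under randomized reductions when $g$ is the indicator of a circle, or of the $k$-sparse vectors in $[0,1]^n$ with $2\le k<n$. For $p=2$ this covers every $\kappa\ge1$, and even subroutines that are exact at all dyadic points. For $\kappa\ge(p-1)/(p-2)$, the task reduces to a total NP search problem for every lower semicontinuous semialgebraic $g$ on the cube, and it is PPADS-complete for the circle.

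## 1 Introduction

We consider composite problems

$$\text{minimize}\quad \Phi(x):=f(x)+g(x),\qquad x\in Q:=[0,1]^n, \tag{1}$$

where $f$ is smooth and $g$ is proper and lower semicontinuous (lsc), with domain in $Q$. Neither function need be convex. Our only access to $f$ is a subroutine $G$ that satisfies

$$\|G(x)-\nabla f(x)\|\le\delta\qquad\text{for all rational }x\in Q. \tag{2}$$

For convex $g$, this is the setting of Sra's NIPS framework [14]. The errors in NIPS need not vanish, the method never tests for descent, and it has a limit point with proximal residual $O(\delta)$. Sra leaves open its extension to nonconvex $g$, and expects that this will need a different analysis.

The iteration itself extends easily: $O(\varepsilon^{-2})$ steps give residual $\varepsilon$ whenever $\delta\le\varepsilon/32$ (Section 2). Our main contribution concerns how far any algorithm can improve on this at high accuracy, where one wants a running time polynomial in $\log(1/\varepsilon)$. Suppose that $f$ has $p$ bounded derivatives and that $\delta=c\varepsilon^\kappa$ for a small constant $c$. The complexity changes at

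$$\kappa_p:=\frac{p-1}{p-2}\qquad(\kappa_2:=\infty).$$

Thus, with a Lipschitz Hessian, the critical error is $\varepsilon^2$. With only a Lipschitz gradient, as in [14], no power of $\varepsilon$ is small enough to avoid NP-hardness. Table 1 lists the results.

| Nonsmooth part $g$ | $1\le\kappa<\kappa_p$ | $\kappa\ge\kappa_p$ |
|---|---|---|
| convex, with a polynomial-time proximity operator | in PPAD | in PPAD |
| indicator of a circle | NP-hard | PPADS-complete |
| indicator of the $k$-sparse points of $Q$, $2\le k<n$ | NP-hard | in TFNP |
| any semialgebraic function | can be NP-hard | in TFNP |

*Table 1: Complexity of reaching residual $\varepsilon$ in fixed dimension. NP-hardness is under randomized reductions, and also under deterministic Turing reductions when $\kappa=1$.*

The closest earlier results concern convex constraints. Fearnley et al. [8] showed that finding a stationary point on the square is CLS-complete when both $f$ and $\nabla f$ are supplied. A recent preprint [15] shows that the problem is PPAD-complete when only the exact gradient is supplied. Both problems have solutions by Brouwer's theorem, and gradient errors do not affect that argument. Our nonconvex constraints give hardness for the larger classes PPADS and NP, and the size of the error decides between them.

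On unbounded domains, Hollender and Zampetakis [9] proved PLS-completeness when function values are supplied. Ahmadi and Hall [1] proved NP-hardness for approximate critical points of polynomials whose number of variables is part of the input. Our instances are compact and need only two variables.

Our lower bound draws on two ideas. Chewi, Bubeck and Salim [6] hide a narrow bump in a one-dimensional function whose derivative otherwise looks constant. In our setting the subroutine must also be correct inside the region that the constraint set surrounds, where a single bump would be exposed. We therefore use corrections at many scales, in the manner of Alberti's Lusin theorem for gradients [2] and Balogh's functions with prescribed gradient [4]. We make these corrections computable without knowing where they are hidden, and we choose the scales to reach the optimal exponent. The upper bound glues local polynomials, as in Whitney's extension theorem.

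## 2 The framework

Since $g$ may be nonconvex, its proximity operator may be set-valued.

**Definition 1 (Proximal residual).** For $\eta>0$, let

$$\mathscr P_\eta^g(y):=\operatorname*{argmin}_u\Big(g(u)+\tfrac1{2\eta}\|u-y\|^2\Big),\qquad r_f(x):=\max\big\{\|x-u\|:u\in\mathscr P_1^g(x-\nabla f(x))\big\}.$$

For convex $g$, this is the residual norm of [14]. Our lower bounds remain valid if the maximum is replaced by a minimum.

For an integer $p\ge2$, let $\mathcal F_p$ be the set of $f\in C^p(Q)$ whose partial derivatives of orders $1,\dots,p$ are bounded by $1/(4n)$. For such $f$ we have $\|\nabla f\|\le1/4$, and $\nabla f$ is $1/4$-Lipschitz.

**Definition 2 (Residual problem).** Fix $n$, $g$, $p$, $\kappa\ge1$ and $c\in(0,1/64]$. An instance of $\mathrm{Res}(g,p,\kappa)$ consists of a rational $\varepsilon\in(0,1)$ in binary and a Turing machine $G$. The machine is clocked to run in time polynomial in the lengths of the instance and of its argument. We are promised that (2) holds with $\delta=c\varepsilon^\kappa$ for some $f\in\mathcal F_p$. The task is to find a rational $x\in Q$ with $r_f(x)\le\varepsilon$ for every such $f$.

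The lower bounds hold for every $c$. The upper bounds in Section 4 need $c$ to be small in terms of $n$ and $p$. "Semialgebraic" always means semialgebraic over $\mathbb Q$.

The class TFNP consists of the search problems for which every input has a short solution that can be checked in polynomial time [12]. Its subclass PPADS consists of the problems that reduce to SINK [13, 5]. An instance of SINK is a directed graph on $\{0,\dots,2^m-1\}$, given by successor and predecessor circuits. All in-degrees and out-degrees are at most one, vertex $0$ is a source, and we must find a sink. If any other source is also accepted, we obtain PPAD. Relative to an oracle, PPADS is strictly larger than PPAD [5].

We say that $\mathrm{Res}$ is *in* a class if, on the instances that satisfy the promise, it reduces in polynomial time to a problem of that class.

### 2.1 Convergence analysis

We run the splitting iteration with a longer step than the one that defines the residual:

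$$x^{j+1}\in\mathscr P_2^g\big(x^j-2G(x^j)\big),\qquad x^0\in\operatorname{dom}g. \tag{3}$$

The longer step makes up for the loss of nonexpansivity. The next lemma extends one half of the monotonicity lemma in [14] to nonconvex $g$ and inexact gradients.

**Lemma 3 (Robust monotonicity).** *If $u\in\mathscr P_2^g(x-2z)$, then $r_f(x)\le\|u-x\|+4\|z-\nabla f(x)\|$.*

*Proof.* Let $u'\in\mathscr P_1^g(x-\nabla f(x))$, and put $d=u-x$ and $d'=u'-x$. The optimality of $u'$ and of $u$ gives

$$\begin{aligned}
g(u')+\langle\nabla f(x),d'\rangle+\tfrac12\|d'\|^2&\le g(u)+\langle\nabla f(x),d\rangle+\tfrac12\|d\|^2,\\
g(u)+\langle z,d\rangle+\tfrac14\|d\|^2&\le g(u')+\langle z,d'\rangle+\tfrac14\|d'\|^2.
\end{aligned}$$

Adding them yields $\|d'\|^2-\|d\|^2\le4\|z-\nabla f(x)\|\,(\|d\|+\|d'\|)$, which implies the claim. ∎

**Lemma 4 (Descent).** *Let $P\in C^1(Q)$ and $x\in\operatorname{dom}g$. Suppose that $\|\nabla P(y)-z\|\le\frac14\|y-x\|+\frac{\varepsilon}{32}$ for all $y\in Q$. Then every $u\in\mathscr P_2^g(x-2z)$ satisfies*

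$$(P+g)(u)\le(P+g)(x)-\tfrac18\|u-x\|^2+\tfrac{\varepsilon}{32}\|u-x\|.$$

*Proof.* Put $d=u-x$. Integration along the segment gives $P(u)\le P(x)+\langle z,d\rangle+\frac18\|d\|^2+\frac\varepsilon{32}\|d\|$. Add to this the inequality $g(u)+\langle z,d\rangle+\frac14\|d\|^2\le g(x)$. ∎

Suppose that $\delta\le\varepsilon/32$. A step of (3) longer than $\varepsilon/2$ decreases $\Phi$ by at least $\varepsilon^2/64$. Any other step certifies that $r_f(x^j)\le\varepsilon$. Hence (3) finds a solution within $1+64(\Phi(x^0)-\min\Phi)/\varepsilon^2$ steps. Descent arguments of this kind for nonconvex $g$ are well known [3, 17].

For convex $g$ there is a second standard argument, which does not use descent.

**Proposition 5 (Convex case).** *If $g$ is convex and $\mathscr P_2^g$ is computable in polynomial time, then $\mathrm{Res}(g,p,\kappa)$ is in PPAD for every $\kappa\ge1$.*

*Proof.* The self-map $T(x)=\mathscr P_2^g(x-2\nabla f(x))$ of $Q$ is $3/2$-Lipschitz, and $G$ evaluates it to within $2\delta$. Interpolate these approximate values multilinearly from a grid whose cells have diameter at most $\varepsilon/64$. The result is a polynomial-time Lipschitz self-map of $Q$ within $\varepsilon/16$ of $T$. Finding a point that it moves by at most $\varepsilon/4$ is in PPAD [13, 7]. Such a point has $\|T(x)-x\|\le\varepsilon/2$, so Lemma 3 applies. ∎

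## 3 Large errors: a hidden potential

In this section $g$ is the indicator of a nonempty compact set $X\subset Q$. A *normal* at $u\in X$ is a vector $t(y-u)$, where $t\ge0$ and $u$ is a nearest point of $X$ to $y$.

**Definition 6 (Drift).** A continuous field $F:Q\to\mathbb R^n$ is a *drift* for $X$ if $\|F(u)+\nu\|\ge1$ for every $u\in X$ and every normal $\nu$ at $u$.

A unit tangent field on a circle, extended continuously to $Q$, is a drift. Section 5 gives more examples. If $F$ is a drift, then so is every continuous field within distance $1$ of $2F$. We may therefore fix a drift that is a polynomial with rational coefficients. Let $\Lambda\ge1$ be a Lipschitz constant for it on $Q$.

**Lemma 7 (No solution along a drift).** *Let $\varepsilon\le1/(4\Lambda)$ and $\sigma=2\varepsilon$. If $\|\nabla f(x)-\sigma F(x)\|<\varepsilon/2$, then $r_f(x)>\varepsilon$.*

*Proof.* Otherwise, a nearest point $u\in X$ to $x-\nabla f(x)$ satisfies $\|u-x\|\le\varepsilon$. The normal $\nu=x-\nabla f(x)-u$ then satisfies

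$$\|F(u)+\nu/\sigma\|\le\|F(u)-F(x)\|+\frac{\|\sigma F(x)-\nabla f(x)\|}{\sigma}+\frac{\|x-u\|}{\sigma}<\tfrac14+\tfrac14+\tfrac12.$$

This contradicts Definition 6. ∎

We will construct a function whose gradient is close to $\sigma F$, except at points whose digits reveal a satisfying assignment of a Boolean formula.

Fix a nondecreasing $C^p$ function $H$ that equals $0$ on $(-\infty,0]$, equals $1$ on $[1,\infty)$, and is a rational polynomial on $[0,1]$. Let $N=2^m$, let $v\in\{0,\dots,N-1\}$, and let $a$ be a power of $1/2$. Writing $\{\cdot\}$ for the fractional part, define a *staircase* and a *label* by

$$s_{a,v}(t):=a\big(\lfloor t/a\rfloor+H(N\{t/a\}-v)\big),\qquad \ell_a(t):=\lfloor N\{t/a\}\rfloor.$$

The staircase is a nondecreasing $C^p$ self-map of $[0,1]$ that fixes the multiples of $a$. It satisfies

$$|s_{a,v}(t)-t|\le a,\qquad |s_{a,v}^{(r)}|=O\big(a(N/a)^r\big)\ \ (1\le r\le p),\qquad s_{a,v}'(t)=0\ \text{ unless }\ \ell_a(t)=v. \tag{4}$$

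Let $S_{a,v}:Q\to Q$ apply $s_{a,v}$ to each coordinate.

### 3.1 Complexity analysis

Choose powers of one half $1=a_0\ge a_1\ge\dots\ge a_J$. For $j\ge1$, put $S_j=S_{a_j,v}$ and $F^j=F\circ S_j$. Put $F^0=0$, and define

$$\varphi_v(x):=\sum_{j=1}^J\big\langle F^j(x)-F^{j-1}(x),\;x-S_j(x)\big\rangle. \tag{5}$$

**Lemma 8 (Hidden potential).**

*(a) If none of the $nJ$ labels $\ell_{a_j}(x_i)$ equals $v$, then $\nabla\varphi_v(x)=F(S_J(x))$.*

*(b) The partial derivatives of $\varphi_v$ of orders $1,\dots,p$ are bounded by $CN^p\sum_{j=1}^Ja_{j-1}a_j^{1-p}$, where $C$ depends only on $n$, $p$ and $F$.*

*Proof.* In case (a), every Jacobian $DS_j(x)$ vanishes by (4). The gradient of (5) is therefore $\sum_j(F^j(x)-F^{j-1}(x))=F^J(x)$.

For (b), put $\lambda_j=N/a_j\ge1$. The derivatives of $x-S_j(x)$ of order $r$, where $0\le r\le p$, are $O(a_j\lambda_j^r)$. By the chain rule, the same bound holds for $F^j$ when $r\ge1$. We also have $F^j-F^{j-1}=O(a_{j-1})$. Since $a_j\le a_{j-1}$ and $\lambda_{j-1}\le\lambda_j$, the derivatives of $F^j-F^{j-1}$ of each order $0\le r\le p$ are $O(a_{j-1}\lambda_j^r)$. Leibniz's rule now bounds the derivatives of the $j$th summand by $O(a_{j-1}a_j\lambda_j^p)$. ∎

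We can now state the lower bound.

**Theorem 9 (Hardness).** *Let $g$ be the indicator of a compact set that has a drift, and let $1\le\kappa<\kappa_p$.*

1. *Finding the satisfying assignment of a uniquely satisfiable formula reduces in polynomial time to $\mathrm{Res}(g,p,\kappa)$. Consequently, the problem has no polynomial-time algorithm unless $\mathrm{NP}=\mathrm{RP}$, and it is not in TFNP unless $\mathrm{coNP}\subseteq\mathrm{NP/poly}$.*
2. *If $\kappa=1$, the problem is NP-hard under deterministic Turing reductions.*
3. *If $p=2$, the first assertion holds even when $G=\nabla f$ at every dyadic point.*

*Proof.* **Part 1.** Let the formula have $m$ variables, and let $v$ be its unique satisfying assignment. Define

$$\alpha_0=0,\qquad\alpha_j=\frac{1+\alpha_{j-1}}{p-1}.$$

This sequence increases to $\kappa_p-1$, so we can fix a constant $J$ with $\alpha_J>\kappa-1$. For an integer $b$ to be chosen, put $\tau=2^{-b(p-1)^J}$ and $a_j=\tau^{\alpha_j}$. These scales are powers of $1/2$, and

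$$a_{j-1}a_j^{1-p}=1/\tau\qquad(1\le j\le J).$$

By Lemma 8(b), there is a rational $\sigma=\Theta(\tau N^{-p})$, independent of $v$, such that $f=\sigma\varphi_v\in\mathcal F_p$ and $\varepsilon:=\sigma/2\le1/(4\Lambda)$.

The subroutine $G$ computes the $nJ$ labels of $x$ and tests each of them in the formula. If one satisfies the formula, that label is $v$, and $G$ returns $\sigma\nabla\varphi_v(x)$. Otherwise $G$ returns $\sigma F(x)$. We can write this subroutine without knowing $v$.

In the first case the error is zero. In the second case it is $O(\varepsilon\tau^{\alpha_J})$, by Lemma 8(a). The ratio of this error to $\varepsilon^\kappa$ is

$$O\big(\tau^{\alpha_J-(\kappa-1)}N^{p(\kappa-1)}\big).$$

The ratio is at most $c$ when $b$ is a sufficiently large constant multiple of $m$. The instance then has polynomial size and satisfies the promise. By Lemma 7, the second case cannot occur at a solution. Hence some label of every solution equals $v$.

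Valiant and Vazirani [16] give a randomized polynomial-time map that preserves unsatisfiability and makes a satisfiable formula uniquely satisfiable with inverse-polynomial probability. This gives the consequence for RP.

For the other consequence, repeat their map polynomially often and fix the random bits as advice. Each formula of a given length then yields a list of formulas. All are unsatisfiable if the original is, and otherwise at least one is uniquely satisfiable. Suppose that $\mathrm{Res}$ reduces to a TFNP problem. Then unsatisfiability is certified by giving one solution of that problem for each formula in the list, none of which decodes to a satisfying assignment.

**Part 2.** Let $\mathcal A\ne\emptyset$ be the set of satisfying assignments, and let $a$ be a small constant power of $1/2$. One of the $O(m)$ numbers $M=(1-a)^{-j}$, $0\le j\le m/a$, satisfies $(1-a)M\le|\mathcal A|\le M$. For this $M$, put

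$$f(x)=\frac\sigma M\sum_{v\in\mathcal A}\langle F(x),x-S_{a,v}(x)\rangle,\qquad G_i(x)=\sigma F_i(x)\Big(1-\frac1M\sum_{v\in\mathcal A}s_{a,v}'(x_i)\Big).$$

Only $v=\ell_a(x_i)$ can contribute to the last sum, so $G$ runs in polynomial time. Differentiation gives

$$\partial_if-G_i=\sigma F_i\cdot\big(|\mathcal A|/M-1\big)+O(\sigma a)=O(\sigma a).$$

Fix $a$ so that the error is at most $c\sigma/2$. Then choose $\sigma=\Theta(N^{-p})$ so that $f\in\mathcal F_p$ and $\varepsilon:=\sigma/2\le1/(4\Lambda)$. By Lemma 7, every solution has a label in $\mathcal A$. To decide satisfiability, we try every $M$ and test the labels of each answer. Calls that violate the promise are clocked and do no harm.

**Part 3.** This uses (5) with different scales. The proof is in Appendix A. ∎

## 4 Small errors: gluing local potentials

Now let $p\ge3$ and $\kappa\ge\kappa_p$. We show that a subroutine with no approximate stationary point must fail a simple test. Implied constants in this section depend only on $n$ and $p$.

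Let $c_1\in(0,1)$ be a small constant, and let $w$ be the largest power of $1/2$ with $w^{p-2}\le c_1\varepsilon$. We assume that $c\le2^{1-p}c_1^{\kappa_p}$. Then

$$\delta\le w^{p-1},\qquad w^{p-2}\le c_1\varepsilon. \tag{6}$$

For each vertex $\xi$ of the grid $w\mathbb Z^n\cap Q$, put $B_\xi=Q\cap(\xi+[-w,w]^n)$.

### 4.1 Complexity analysis

**Lemma 10 (Local potentials).** *From $G$ and $\xi$ we can compute in polynomial time a polynomial $q_\xi$ of bounded degree with $q_\xi(\xi)=0$. If the promise holds, then $\|\nabla q_\xi-\nabla f\|\le C_1w^{p-1}$ on $B_\xi$, for an integer $C_1=C_1(n,p)$.*

*Proof.* Sample $G$ on a product grid in $B_\xi$ with $p-1$ equally spaced nodes on each side. Let $A$ be the tensor-product interpolant, and put

$$q_\xi(x)=\int_0^1\langle A(\xi+t(x-\xi)),\,x-\xi\rangle\,dt.$$

The map from the samples to $\nabla q_\xi$ is linear. Its norm between the supremum norms is invariant under scaling, and the boxes have finitely many shapes, so this norm is $O(1)$. The map reproduces the gradient of every polynomial of degree at most $p-1$. Apply this to the Taylor polynomial of $f$ at $\xi$. By (6), its gradient is within $O(w^{p-1})$ of both $\nabla f$ and $G$. ∎

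The next lemma does not assume the promise.

**Lemma 11 (Gluing).** *Suppose that for all grid vertices $\xi,\zeta$, all $x\in B_\xi$ and all $y\in B_\zeta$,*

$$\|\nabla q_\xi(x)-\nabla q_\zeta(y)\|\le\tfrac14\|x-y\|+3C_1w^{p-1}. \tag{7}$$

*Then there is a function $P\in C^1(Q)$ such that, for all $\xi$, all $x\in B_\xi$ and all $y\in Q$,*

$$\|\nabla P(y)-\nabla q_\xi(x)\|\le\tfrac14\|x-y\|+O(w^{p-2}).$$

*Proof.* If $\xi$ and $\zeta$ are vertices of one grid cell, then (7) with $x=y$ gives

$$\nabla q_\xi-\nabla q_\zeta=O(w^{p-1})\quad\text{on that cell.} \tag{8}$$

Give the edge from $\xi$ to $\xi+we_i$ the weight $q_\xi(\xi+we_i)$, and give the reverse edge the opposite weight. By (8), the weights around a grid square agree with the increments of a single polynomial up to $O(w^p)$. Their sum is therefore $O(w^p)$.

Let $b_\xi$ be the total weight of the path from $0$ to $\xi$ that increases the first coordinate, then the second, and so on. For $\zeta=\xi+we_i$, the two paths and the edge from $\xi$ to $\zeta$ bound a strip of at most $n/w$ squares. Hence

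$$b_\zeta-b_\xi-q_\xi(\zeta)=O(w^{p-1}).$$

This says that $q_\zeta+b_\zeta$ and $q_\xi+b_\xi$ differ by $O(w^{p-1})$ at the point $\zeta$. Any two vertices of a cell are joined by at most $n$ of its edges. Using (8) again, we obtain for any two such vertices

$$(q_\zeta+b_\zeta)-(q_\xi+b_\xi)=O(w^{p-1})\quad\text{on that cell.} \tag{9}$$

Take a smooth partition of unity $(\chi_\zeta)$ on $Q$ with supports in $\zeta+(-w,w)^n$ and with $\nabla\chi_\zeta=O(1/w)$. Put $P=\sum_\zeta\chi_\zeta(q_\zeta+b_\zeta)$. On a cell with vertex $\xi$, only the vertices of that cell contribute, and

$$\nabla P-\nabla q_\xi=\sum_\zeta\chi_\zeta(\nabla q_\zeta-\nabla q_\xi)+\sum_\zeta(q_\zeta+b_\zeta-q_\xi-b_\xi)\nabla\chi_\zeta=O(w^{p-2})$$

by (8) and (9). One more use of (7) completes the proof. ∎

**Theorem 12 (Totality).** *Let $g$ be proper, lsc and semialgebraic, with domain in $Q$. If $p\ge3$, $\kappa\ge\kappa_p$ and $c$ is small enough in terms of $n$ and $p$, then $\mathrm{Res}(g,p,\kappa)$ is in TFNP.*

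*Proof.* Whether or not the promise holds, the clock on $G$ bounds the second derivatives of all the $q_\xi$ by $2^{\mathrm{poly}}$, where the polynomial is in the length of the instance. We can therefore refine the grid to a *fine grid*, whose points have polynomial length, with the following property. Each point of $B_\xi$ is within $\varepsilon/64$ of a fine-grid point of $B_\xi$ at which $\nabla q_\xi$ differs by at most $C_1w^{p-1}/4$, and this distance is also at most $C_1w^{p-1}$.

Consider the search problem that accepts either of two answers:

- **(A)** a vertex $\xi$ and a fine-grid point $x\in B_\xi$ such that some $u\in\mathscr P_2^g(x-2\nabla q_\xi(x))$ has $\|u-x\|\le\varepsilon/2$;
- **(B)** vertices $\xi,\zeta$ and fine-grid points $x\in B_\xi$, $y\in B_\zeta$ with $\|\nabla q_\xi(x)-\nabla q_\zeta(y)\|>\frac14\|x-y\|+2C_1w^{p-1}$.

Each is a fixed semialgebraic condition on rational numbers computable in polynomial time. By quantifier elimination, each can be checked in polynomial time. Under the promise, Lemma 10 excludes (B). An answer (A) then has $r_f(x)\le\varepsilon/2+4C_1w^{p-1}\le\varepsilon$, by Lemma 3 and (6), if $c_1$ is small.

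It remains to show that an answer exists even without the promise. If there is no answer (B), then (7) holds by the choice of the fine grid. Take $P$ from Lemma 11, and let $x^*$ minimize $P+g$. Choose a vertex $\xi$ and a fine-grid point $x\in B_\xi$ within $\varepsilon/64$ of $x^*$. Put

$$z=\nabla q_\xi(x)+\tfrac12(x^*-x),\qquad\text{so that}\qquad x^*-2z=x-2\nabla q_\xi(x).$$

For small $c_1$, Lemma 11 gives $\|\nabla P(y)-z\|\le\frac14\|y-x^*\|+\frac\varepsilon{32}$ on $Q$. By Lemma 4 and the minimality of $x^*$, every $u\in\mathscr P_2^g(x^*-2z)$ has $\|u-x^*\|\le\varepsilon/4$. Thus $(\xi,x)$ is an answer (A). ∎

Together, Theorems 9 and 12 locate the threshold, including its endpoint.

**Corollary 13 (Threshold).** *Assume that $\mathrm{coNP}\not\subseteq\mathrm{NP/poly}$. Let $g$ be the indicator of a compact semialgebraic set with a drift, and let $c$ be small enough. Then $\mathrm{Res}(g,p,\kappa)$ is in TFNP if and only if $\kappa\ge\kappa_p$.*

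### 4.2 The circle

For a circle we can identify the class exactly. We use a standard pairing argument (see [13]).

**Lemma 14 (Flows).** *Consider a graph of bounded degree on binary strings, with integer flows on its edges. Suppose that neighbors and flows are computable in polynomial time. Given a node with positive net outflow, finding a node with negative net outflow reduces to SINK.*

*Proof.* Reverse the edges with negative flow, and split each flow into units. At each node, number the incoming and the outgoing units, and link the $i$th incoming unit to the $i$th outgoing unit whenever both exist. These links are computable in polynomial time. The last outgoing unit of the given node has no predecessor, and we attach a new source $0$ to it. A sink is an unmatched incoming unit, so its node has negative net outflow. ∎

**Theorem 15 (Circle).** *Let $g$ be the indicator of the circle with center $o=(\frac12,\frac12)$ and radius $\frac12$. If $p\ge3$, $\kappa\ge\kappa_p$ and $c$ is small enough, then $\mathrm{Res}(g,p,\kappa)$ is PPADS-complete. Hardness holds even when $G=\nabla f$ at every rational point.*

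*Proof.* **Membership.** Call the derivative of $f$ with respect to arc length on the circle its *slope*. The slope is $1$-Lipschitz, and $G$ estimates it to within $\varepsilon/32$. For $x$ on the circle, the radial component of $x-o-\nabla f(x)$ is at least $1/4$. Hence $r_f(x)$ is at most twice the absolute slope. It therefore suffices to find a point whose estimated slope lies in $[-\varepsilon/4,\varepsilon/4]$, and to output a nearby rational point of the circle.

If a fixed base point does not qualify, orient the circle so that its estimate is below $-\varepsilon/4$. We will find a point whose estimate is at least $-\varepsilon/4$. Either that point qualifies, or bisection between the two finds one that does in $O(\log(2/\varepsilon))$ steps.

Put $M=8/w$. Let $y_{Mj}$, $j\in\mathbb Z/M\mathbb Z$, be equally spaced points on the oriented circle, and let $y_{ij}=o+\frac iM(y_{Mj}-o)$ for $0\le i\le M$. Neighboring points are within $w/2$ of each other, so they lie in a common box $B_\xi$. By Lemma 10, for a suitable rational $\mu=\Theta(w^p)$ we can compute integers $A_{ij}$ and $D_{ij}$ with

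$$\Big|A_{ij}-\frac{f(y_{i,j+1})-f(y_{ij})}\mu\Big|\le1,\qquad\Big|D_{ij}-\frac{f(y_{ij})-f(y_{i-1,j})}\mu\Big|\le1,\qquad A_{0j}=0.$$

Form a network on the pairs $(i,j)$ with $1\le i\le M+1$. For $i\le M$, send flow $A_{ij}+5i$ from $(i,j)$ to $(i+1,j)$, and send flow $D_{ij}$ from $(i,j)$ to $(i,j-1)$. The net outflow at a node with $i\le M$ is

$$5+A_{ij}-A_{i-1,j}+D_{ij}-D_{i,j+1}\ge1,$$

because the four exact increments cancel. By Lemma 14, one instance of SINK yields a node with negative net outflow. This node must be some $(M+1,j)$ with $A_{Mj}+5M>0$. Hence

$$f(y_{M,j+1})-f(y_{Mj})\ge-5M\mu.$$

The mean slope on this arc is at least $-O(w^{p-2})$, which is at least $-\varepsilon/64$ for small $c_1$.

The arc lies in one box $B_\xi$, where the slopes of $q_\xi$ and $f$ differ by at most $\varepsilon/64$. Repeatedly halve the arc, keeping the half on which $q_\xi$ has the larger increment, until its length is at most $\varepsilon/64$. With polynomial precision, rounding costs at most $\varepsilon/64$ of mean slope in total. The slope of $f$ on the final arc is at least $-5\varepsilon/64$, so its estimate exceeds $-\varepsilon/4$.

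**Hardness.** Take a SINK instance on $N=2^m$ vertices. Add a vertex $*$ and an edge $(*,0)$, and call the resulting edge set $E$. Put $F(x)=(x_2-\frac12,\ \frac12-x_1)$. For a scale $a$ to be chosen, write $s_v=s_{a,v}$ and $S_v=S_{a,v}$, and let $s_*$ and $S_*$ be identity maps. Define

$$\varphi(x)=\sum_{(v,v')\in E}\big\langle F(S_v(x)),\ S_v(x)-S_{v'}(x)\big\rangle.$$

Fix $i$ and put $\ell=\ell_a(x_i)$. By (4), the only edges that contribute to $\partial_i\varphi(x)$ are $(*,0)$ and the at most two edges at $\ell$. Thus $\nabla\varphi$ is exactly computable in polynomial time. Each of these edges contributes $F_i(x)\big(s_v'(x_i)-s_{v'}'(x_i)\big)+O(Na)$. Summing, with degrees taken in $E$, gives

$$\partial_i\varphi(x)=F_i(x)\Big(1+\big(\operatorname{outdeg}\ell-\operatorname{indeg}\ell\big)s_\ell'(x_i)\Big)+O(Na).$$

The factor in parentheses is at least $1$ unless $\ell$ is a sink. We can therefore choose $a=\Theta(1/N)$ so that

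$$\langle\nabla\varphi(x),F(x)\rangle\ge\|F(x)\|^2-\tfrac1{32}\quad\text{whenever neither label of }x\text{ is a sink.} \tag{10}$$

The derivatives of $\varphi$ up to order $p$ are $O(N(N/a)^p)$. Hence $f=\sigma\varphi\in\mathcal F_p$ for a rational $\sigma\le1/2$ of length $O(m)$. Put $\varepsilon=\sigma/8$ and $G=\nabla f$.

Suppose that $r_f(x)\le\varepsilon$. Then there is a point $u$ on the circle with $\|u-x\|\le\varepsilon$ such that $x-\nabla f(x)-u$ is orthogonal to $F(u)$. It follows that

$$\langle\nabla f(x),F(x)\rangle=\langle x-u,F(u)\rangle+\langle\nabla f(x),F(x)-F(u)\rangle\le\tfrac\varepsilon2+\tfrac\varepsilon4.$$

On the other hand, $\|F(x)\|\ge\frac12-\varepsilon\ge\frac7{16}$, so (10) would make the left side larger than $\sigma/8=\varepsilon$. Therefore one of the labels of $x$ is a sink. ∎

If exact values of $f$ were supplied, the halving could begin with the whole circle, on which the mean slope is zero. The problem would then be solvable in polynomial time, as in the one-dimensional method of [6].

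## 5 Illustrative application

The matrix factorization in [14] obtains sparse nonnegative factors through an $\ell_1$ penalty. A natural nonconvex replacement is to prescribe the sparsity directly:

$$X_{n,k}:=\{x\in[0,1]^n:\ x\text{ has at most }k\text{ nonzero entries}\}.$$

This set is contractible, and it is easy to project onto. Nevertheless it has a drift, modeled on the cyclic competition of May and Leonard [11].

**Proposition 16 (Sparsity).** *For $2\le k<n$, the set $X_{n,k}$ has a drift.*

*Proof.* Let $\pi(x)=x_4\cdots x_{k+1}$, with $\pi=1$ if $k=2$. Define $F=-W$, where

$$(W_1,W_2,W_3)=2\pi(x)\,(1-x_2,\ 1-x_3,\ 1-x_1)-(1,1,1),$$

$W_i=1$ for $4\le i\le k+1$, and $W_i=-1$ for $i>k+1$.

If $d$ is a feasible unit direction at $u$, then every normal $\nu$ at $u$ has $\langle\nu,d\rangle\le0$. Hence $\|F(u)+\nu\|\ge\langle W(u),d\rangle$. It suffices to find a feasible coordinate direction with $\langle W(u),d\rangle=1$. Use the first of the following cases that applies.

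1. If $u_i>0$ for some $i>k+1$, decrease $u_i$.
2. If $0<u_i<1$ for some $4\le i\le k+1$, increase $u_i$.
3. If $\pi(u)=0$, decrease a positive entry among $u_1,u_2,u_3$. If there is none, then $u$ has fewer than $k$ nonzero entries, and we increase a zero factor of $\pi$.
4. Otherwise $\pi(u)=1$, so one of $u_1,u_2,u_3$ vanishes. By cyclic symmetry, assume that $u_3=0$. If $u_2<1$, increase $u_2$. If $u_2=1$ and $u_1>0$, decrease $u_1$. If $u_2=1$ and $u_1=0$, increase $u_3$. ∎

Theorem 9 and Corollary 13 therefore apply to each of these constraints, already for two nonzero entries out of three. With the $\ell_1$ penalty on the same cube, the problem stays in PPAD by Proposition 5. The hardness concerns general smooth losses under this constraint. We do not claim it for the least-squares loss used in [14].

Theorem 9 also applies to every compact connected smooth submanifold of $Q$ that has no boundary and has Euler characteristic zero. Such a manifold has a unit tangent field, by Hopf's theorem [10]. One example is a sphere in an even-dimensional space, which is the usual normalization of a dictionary atom.

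## 6 Discussion

Proximal splitting tolerates gradient errors proportional to $\varepsilon$, whether or not $g$ is convex. For semialgebraic constraints with a drift, the underlying search problem has a second error threshold, at $\varepsilon^{(p-1)/(p-2)}$. Polynomially larger errors make it NP-hard under randomized reductions. Errors below a small multiple of the threshold allow local potentials to be glued, which places the problem in TFNP.

The lower bounds use exponentially small tolerances and gradients given by general programs. They leave the $O(\varepsilon^{-2})$ iteration bound useful at moderate accuracy. Two questions remain open: whether randomness can be removed from Theorem 9 for $1<\kappa<\kappa_p$, and which subclass of TFNP describes the sparse constraint when the errors are small.

## References

1. A. A. Ahmadi and G. Hall. On approximate computation of critical points. arXiv:2601.21917, 2026.
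2. G. Alberti. A Lusin type theorem for gradients. *J. Funct. Anal.*, 100, 1991.
3. H. Attouch, J. Bolte and B. F. Svaiter. Convergence of descent methods for semi-algebraic and tame problems. *Math. Program.*, 137, 2013.
4. Z. M. Balogh. Size of characteristic sets and functions with prescribed gradient. *J. Reine Angew. Math.*, 564, 2003.
5. P. Beame, S. Cook, J. Edmonds, R. Impagliazzo and T. Pitassi. The relative complexity of NP search problems. *J. Comput. System Sci.*, 57, 1998.
6. S. Chewi, S. Bubeck and A. Salim. On the complexity of finding stationary points of smooth functions in one dimension. *ALT*, 2023.
7. K. Etessami and M. Yannakakis. On the complexity of Nash equilibria and other fixed points. *SIAM J. Comput.*, 39, 2010.
8. J. Fearnley, P. W. Goldberg, A. Hollender and R. Savani. The complexity of gradient descent: CLS = PPAD ∩ PLS. *J. ACM*, 70, 2023.
9. A. Hollender and M. Zampetakis. The computational complexity of finding stationary points in non-convex optimization. *COLT*, 2023; arXiv:2310.09157.
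10. H. Hopf. Vektorfelder in $n$-dimensionalen Mannigfaltigkeiten. *Math. Ann.*, 96, 1927.
11. R. M. May and W. J. Leonard. Nonlinear aspects of competition between three species. *SIAM J. Appl. Math.*, 29, 1975.
12. N. Megiddo and C. H. Papadimitriou. On total functions, existence theorems and computational complexity. *Theoret. Comput. Sci.*, 81, 1991.
13. C. H. Papadimitriou. On the complexity of the parity argument and other inefficient proofs of existence. *J. Comput. System Sci.*, 48, 1994.
14. S. Sra. Nonconvex proximal splitting: batch and incremental algorithms. arXiv:1109.0258, 2011.
15. *The True Complexity of Gradient Descent.* Preprint, arXiv:2612.45146.
16. L. G. Valiant and V. V. Vazirani. NP is as easy as detecting unique solutions. *Theoret. Comput. Sci.*, 47, 1986.
17. Y. Xu, R. Jin and T. Yang. Non-asymptotic analysis of stochastic methods for non-smooth non-convex regularized problems. *NeurIPS*, 2019.

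## A Implementation of the exact subroutine

We prove Part 3 of Theorem 9. Let $p=2$, and take $a_j=2^{-j}$ and $J=N$ in (5). Lemma 8(b) bounds the first and second derivatives of $\varphi_v$ by $O(N^3)$. Choose a rational $\sigma=\Theta(N^{-3})$ so that $f=\sigma\varphi_v\in\mathcal F_2$ and $\varepsilon:=\sigma/2\le1/(4\Lambda)$.

The sum now has exponentially many terms. We can still evaluate its gradient in polynomial time at a dyadic point $x$ with $b\ge1$ binary places.

- If $b\ge N$, exhaustive search finds $v$ in time polynomial in $b$ and the length of the formula. We then differentiate all $J\le b$ terms.
- If $b<N$, then $S_j(x)=x$ for all $j\ge b$. For $j>b$, both factors of the $j$th summand vanish at $x$, so that summand has zero gradient. Only the first $b$ terms remain, and we test their $nb$ labels. If one satisfies the formula, we know $v$ and differentiate these terms. Otherwise, Lemma 8(a) with $b$ in place of $J$ gives $\nabla f(x)=\sigma F(S_b(x))=\sigma F(x)$.

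At any other rational point, $G$ returns the gradient at a dyadic point within distance $\delta$. Thus the promise holds, and $G$ is exact at every dyadic point.

Finally, let $x$ be a solution. Choose a dyadic point $x'\in Q$ with $O(m)$ binary places within $\varepsilon/4$ of $x$, and run $G$ at $x'$. If this run does not find $v$, then $\nabla f(x')=\sigma F(x')$, and so

$$\|\nabla f(x)-\sigma F(x)\|\le\big(\tfrac14+\sigma\Lambda\big)\tfrac\varepsilon4<\tfrac\varepsilon2.$$

This contradicts Lemma 7. Hence the run finds $v$. ∎
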